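\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\vol}{vol}

\title{LIMITS OF LATTICE AND BOX QUANTIZATION\\
OF DISCRETE PROBABILITY DISTRIBUTIONS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider fixed-rate quantization of $k$ probability distributions on
$m\geqslant3$ letters, with a guaranteed error in the $L_\infty$ norm. Our main
result concerns encoders that apply an invertible affine map and then find the
Euclidean nearest point of a lattice. For all $m$ and $k$, the best high-rate
constant in this class is attained by the dual type lattice, applied to each
distribution separately. It saves $m-1-\log_2m$ bits per distribution over the
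type lattice. A second lower bound shows that encoders whose cells are cut out
by axis-parallel boxes do worse when $m$ is large. Both classes stay at least
$\frac12\log_2m-O(1)$ bits per distribution above the high-rate limit that
unrestricted encoders approach as $k$ grows.
\end{abstract}

\section{INTRODUCTION}

Quantized distributions form the first part of two-part universal
codes~\cite{Rissanen}. They also appear in image descriptors, which store
several histograms at once~\cite{CHoG}. Reznik~\cite{Reznik} treated their design
as a covering problem for the simplex and solved it by rounding to the nearest
{\em type}. In the $L_\infty$ norm, he estimated the error of this scheme to be
within a factor of about two of the optimum. He also suggested, without
analysis, that a {\em dual type lattice} might do better. This lattice is a copy
of $A^*_{m-1}$, and its nearest points can be found in linear
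time~\cite{MCSQ,Reznik26}.

It is natural to ask whether another lattice, a linear transform, or joint
coding of several distributions would do better still. For $m=3$ the
$L_\infty$ balls in the plane of the simplex are hexagons, and they tile. For
$m=4$ they are regular octahedra. Here Lian and Xue~\cite{LianXue} recently
proved that $A_3^*$ gives the thinnest lattice covering, of density $9/8$, as
conjectured by Dougherty and Faber~\cite{DF}. We know of no optimality result for
$m\geqslant5$. Small dimensions can be misleading: for covering by Euclidean
balls, $A_d^*$ is the best lattice when $d\leqslant5$, but not when
$d=6$~\cite{SV}.

In this paper we answer the question exactly, for every alphabet size and every
number of distributions, for encoders that search for the {\em Euclidean nearest
point} of a lattice after an invertible affine map. At high rate, none of them
improves on the dual type lattice. The proof rests on a sharp inequality between
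the volume of a lattice Voronoi cell and its widths. By a different method, we
obtain a bound of the same order for encoders that cut the simplex into
{\em axis-parallel boxes}, such as trees of threshold tests. Both bounds
restrict the encoder, and for long blocks and large alphabets both are false
without such a restriction. We prove no new bound for unrestricted encoders.

Section~2 defines the two classes, and Section~3 recalls the limits for
unrestricted encoders. Lattice quantizers are analyzed in Section~4 and box
quantizers in Section~5. Section~6 compares the results, and Section~7
concludes.

\section{DESCRIPTION OF THE PROBLEM}

Let $m\geqslant3$ and $k\geqslant1$, and put $N=k(m-1)$. Write
\[
\Omega_m=\Bigl\{p\in\R^m: p_i\geqslant0,\ \sum_ip_i=1\Bigr\},\qquad
H=\Bigl\{x\in\R^m:\sum_ix_i=0\Bigr\}.
\]
We measure volume $|\cdot|$ in $H$, and in planes parallel to it, by deleting
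one coordinate. It does not matter which one is deleted, and
$|\Omega_m|=1/(m-1)!$. On $H^k$ we use the product measure. Ordinary volume in a
Euclidean space is denoted by $\vol$.

A {\em quantizer} consists of an encoder $\alpha:\Omega_m^k\to\{1,\ldots,M\}$ and
a decoder $\beta:\{1,\ldots,M\}\to\R^{km}$. Its rate is $R=\log_2M$, and its
error is
\[
\eps=\sup_{p\in\Omega_m^k}\|p-\beta(\alpha(p))\|_\infty .
\]
We do not require the decoder to output distributions, which only strengthens
the lower bounds. We compare quantizers by the {\em coefficient}
\[
\nu=(m-1)!\,(2\eps)^{m-1}M^{1/k}.
\]
The rate per distribution is then
\[
\frac Rk=(m-1)\log_2\frac1{2\eps}-\log_2(m-1)!+\log_2\nu ,
\]
so $\log_2\nu$ is the only term that depends on the design.

We study two classes of encoders. In both, the decoder is arbitrary.
\begin{itemize}
\item A {\em nearest-point lattice quantizer} is specified by an invertible
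affine map $\Phi$ from the affine hull of $\Omega_m^k$ to $\R^N$, and by a
full-rank lattice $\Lambda\subset\R^N$. The index $\alpha(p)$ identifies a point
of $\Lambda$ nearest to $\Phi(p)$ in the Euclidean norm. Ties are broken
arbitrarily.
\item A {\em box quantizer} has one closed axis-parallel box in $\R^{km}$ for each
index, and $p$ lies in the box of $\alpha(p)$. The intersections of different
boxes with $\Omega_m^k$ overlap only in sets of volume zero.
\end{itemize}
The second class needs no periodicity. It contains all products of scalar
quantizers with interval cells. It also contains every encoder that compares
single probabilities with adaptively chosen thresholds and transmits the leaf of
the resulting decision tree.

The type quantizer of~\cite{Reznik} belongs to the first class. With
denominator $n$, it has $M=\binom{n+m-1}{m-1}$ and $\eps=(1-1/m)/n$ for large
$n$. Its coefficient therefore tends to $(2-2/m)^{m-1}$.

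\section{ACHIEVABLE PERFORMANCE LIMITS}

The $L_\infty$ ball of radius $1/2$ in $H$ is the cube section
$K=H\cap[-\frac12,\frac12]^m$. Its volume $\sigma_m$ is the density at zero of a
sum of $m$ independent variables uniform on $[-\frac12,\frac12]$. This density is
largest at zero, and by the local limit theorem
\[
\sigma_m\sim\sqrt{6/(\pi m)}\qquad(m\to\infty).
\]
Ordentlich, Regev and Weiss~\cite{ORW} proved that every convex body in $\R^N$
has a lattice covering of density at most $c_0N^2$, with an absolute constant
$c_0$. (A recent preprint~\cite{OpenAI} lowers this to $O(N\log N)$.) This gives
the following standard estimates.

\begin{proposition}\label{p:vol}
Every quantizer has $\nu\geqslant1/\sigma_m$. For all $m$ and $k$ there are
quantizers with $\eps\to0$ and
$\limsup\nu\leqslant(c_0N^2)^{1/k}/\sigma_m$.
\end{proposition}
\begin{proof}
The inputs with a given index lie in a cube of side $2\eps$. Such a cube meets
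$\Omega_m^k$ in a set of volume at most $(2\eps)^N\sigma_m^k$, which gives the
first claim. For the second, take a lattice covering of $H^k$ by $K^k$ of density
at most $c_0N^2$. Scale it by $2\eps$, move it to the affine hull of
$\Omega_m^k$, and keep the translates that meet $\Omega_m^k$. Their number is at
most $(1+o(1))\,c_0N^2|\Omega_m|^k/((2\eps)^N\sigma_m^k)$.
\end{proof}

Thus the best high-rate coefficient tends to $1/\sigma_m$ as $k\to\infty$. The
codebooks in this proof are lattices, but they are searched in the $L_\infty$
norm.

The high-rate formula in~\cite[Proposition~1]{Reznik} corresponds to
$\nu=\sqrt m$. It treats the balls as cubes rather than sections of cubes, and it
is not valid as stated. For $m=3$, the hexagonal tiling gives $\nu\to4/3<\sqrt3$.

\section{NEAREST-POINT LATTICE QUANTIZERS}

\subsection{The dual type lattice}

Let $\one=(1,\ldots,1)$, and let $b_i=e_i-\one/m$ be the projection of the $i$-th
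unit vector onto $H$. These vectors generate the lattice $A^*_{m-1}$. It contains
$H\cap\Z^m$ with index $m$, and its Voronoi cell $\Pi$ is the regular
permutohedron~\cite{SPLAG}. Hence $|\Pi|=1/m$.

The {\em dual type quantizer} replaces each of the $k$ distributions by the
nearest point of $\one/m+\frac1nA^*_{m-1}$. Put
\[
\nu_m=m\left(1-\frac1m\right)^{m-1}.
\]

\begin{proposition}\label{p:dual}
As $n\to\infty$, the dual type quantizer has $\limsup\nu\leqslant\nu_m$.
\end{proposition}
\begin{proof}
Since $\pm b_i$ are lattice vectors, every $x\in\Pi$ satisfies
\begin{equation}\label{e:Pi}
|x_i|=|\langle x,b_i\rangle|\leqslant\tfrac12\|b_i\|_2^2
=\tfrac12\left(1-\tfrac1m\right).
\end{equation}
So $2\eps\leqslant(1-1/m)/n$. The number of cells that meet $\Omega_m$ is
$m\,n^{m-1}/(m-1)!+O(n^{m-2})$.
\end{proof}

The reconstruction points sum to one, but near the boundary they may have
negative entries. This is harmless at high rate. Only $O(n^{m-2})$ cells cross the
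boundary of $\Omega_m$. The part of each that lies in $\Omega_m$ can be split into
a bounded number of pieces of diameter at most $\eps$, and each piece can be
reproduced by one of its own points.

\subsection{Analysis}

For vectors $y_1,\ldots,y_L\in\R^N$ and an $N$-element set $S$ of indices, let
$y_S$ be the matrix with columns $y_i$, $i\in S$. The following inequality is the
main step.

\begin{proposition}\label{p:cell}
Let $D$ be the Voronoi cell of a full-rank lattice $\Lambda\subset\R^N$, and put
$w(y)=2\max_{x\in D}\langle x,y\rangle$. If the nonzero vectors $y_1,\ldots,y_L$
span $\R^N$, then
\begin{equation}\label{e:cell}
\vol(D)\sum_{S}|\det y_S|\leqslant
\biggl(\frac1N\sum_{i=1}^Lw(y_i)\biggr)^{N}.
\end{equation}
If equality holds, then $y_i=\lambda_iv_i$ with $\lambda_i>0$ and
$v_i\in\Lambda$, where any $N$ linearly independent $v_i$ form a basis of
$\Lambda$, and $\sum_i\lambda_iv_iv_i^{\sf T}$ is a multiple of the identity.
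\end{proposition}
\begin{proof}
The polytope $D$ is defined by the inequalities
$2\langle x,v\rangle\leqslant\|v\|_2^2$, $v\in\Lambda$. Let $x$ maximize
$\langle\cdot,y_i\rangle$ on $D$. Then $y_i$ lies in the cone generated by the
lattice vectors whose inequalities are tight at $x$. By Carath\'eodory's theorem,
\[
y_i=\sum_{a\in A_i}\lambda_av_a,\qquad\lambda_a>0,
\]
where the $v_a$, $a\in A_i$, are linearly independent vectors of this kind. Taking
the inner product with $2x$ gives
\begin{equation}\label{e:width}
w(y_i)=\sum_{a\in A_i}\lambda_a\|v_a\|_2^2 .
\end{equation}
Choose the index sets $A_i$ to be disjoint, and let $A$ be their union. For an
$N$-element set $T\subset A$, write $\lambda_T=\prod_{a\in T}\lambda_a$.

Expand each $\det y_S$ by multilinearity. Every $T$ that has at most one element
in each $A_i$ occurs for exactly one $S$, and no other $T$ occurs. Therefore
\begin{equation}\label{e:expand}
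\sum_S|\det y_S|\leqslant\sum_T\lambda_T|\det v_T|,
\end{equation}
where $T$ runs over all $N$-element subsets of $A$.

The determinant of $N$ lattice vectors is an integer multiple of $\vol(D)$. Hence
\begin{equation}\label{e:int}
\vol(D)\,|\det v_T|\leqslant(\det v_T)^2 .
\end{equation}
Let $W=\sum_{a\in A}\lambda_av_av_a^{\sf T}$. By the Cauchy--Binet formula and the
arithmetic--geometric mean inequality for the eigenvalues of $W$,
\begin{equation}\label{e:amgm}
\sum_T\lambda_T(\det v_T)^2=\det W\leqslant(\operatorname{tr}W/N)^N .
\end{equation}
By (\ref{e:width}), $\operatorname{tr}W=\sum_iw(y_i)$. This proves
(\ref{e:cell}).

Suppose that equality holds. The $v_a$ span $\R^N$. If some $A_i$ had two
elements, they would extend to a set $T$ with $\det v_T\neq0$, and
(\ref{e:expand}) would be strict. So each $A_i$ has one element. Equality in
(\ref{e:int}) makes every nonsingular $v_T$ a basis of $\Lambda$. Equality in
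(\ref{e:amgm}) makes $W$ a multiple of the identity.
\end{proof}

The step (\ref{e:amgm}) is standard in volume estimates for zonotopes. Novaga and
Song~\cite{NS} also compare a parallelepiped of facet vectors with the fundamental
cell, in their work on surface area. The proof in~\cite{LianXue} ends with an
arithmetic--geometric mean estimate for a determinant of order three.

Call $C\subset H^k$ an {\em affine Voronoi cell} if $C=\Psi(D)$ for a lattice
Voronoi cell $D\subset\R^N$ and an invertible linear map $\Psi:\R^N\to H^k$. The
{\em range} of a coordinate on $C$ is its maximum minus its minimum.

\begin{proposition}\label{p:perm}
Let $C\subset H^k$ be an affine Voronoi cell, and let $\bar w$ be the average of
the ranges of the $km$ coordinates on $C$. Then
\begin{equation}\label{e:perm}
|C|\leqslant\bar w^{\,N}/\nu_m^k ,
\end{equation}
with equality if and only if $C=c\,\Pi^k$ for some $c>0$.
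\end{proposition}
\begin{proof}
Write the coordinates of $\Psi x$ as $\langle x,y_{ji}\rangle$, where
$j\leqslant k$ numbers the distributions and $i\leqslant m$ the letters. Since
$D=-D$, their ranges on $C$ are $w(y_{ji})$. The linear relations among the
$y_{ji}$ are generated by $\sum_iy_{ji}=0$, $j\leqslant k$.

A set $S$ of $N$ of these vectors is therefore independent exactly when it omits
one letter for each $j$. There are $m^k$ such sets, and for each of them
$\vol(D)\,|\det y_S|=|C|$. Proposition~\ref{p:cell} gives
\[
m^k|C|\leqslant\left(\frac{km\,\bar w}{N}\right)^N
=\left(\frac{m\,\bar w}{m-1}\right)^N,
\]
which is (\ref{e:perm}). By (\ref{e:Pi}) and $|\Pi|=1/m$, equality holds for
$c\,\Pi^k$.

Conversely, assume equality, and write $y_{ji}=\lambda_{ji}v_{ji}$ as in
Proposition~\ref{p:cell}. Neither $|\det y_S|$ nor $|\det v_S|$ depends on the
independent set $S$. Changing the omitted letter for one $j$ then shows that
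$\lambda_{ji}=\lambda_j$ does not depend on $i$.

Let $U$ be the $N\times km$ matrix with columns $\sqrt{\lambda_j}\,v_{ji}$. We have
$UU^{\sf T}=cI$ for some $c>0$, and the kernel of $U$ is the orthogonal complement
of $H^k$. Hence $U^{\sf T}U/c$ is the orthogonal projection onto $H^k$. This means
that vectors $v_{ji}$ with different $j$ are orthogonal, and that
\[
\langle v_{ji},v_{ji'}\rangle=(c/\lambda_j)\langle b_i,b_{i'}\rangle .
\]
The $v_{ji}$ generate $\Lambda$, so $\Lambda$ is an orthogonal sum of $k$ scaled
copies of $A^*_{m-1}$. The map $\Psi$ sends $v_{ji}$ to the vector $c\,b_i$ in the
$j$-th factor of $H^k$. It is thus a similarity on each summand, and
$C=c\,\Pi^k$.
\end{proof}

\subsubsection{Optimality}

\begin{theorem}\label{t:lattice}
Let $m\geqslant3$ and $k\geqslant1$. Every nearest-point lattice quantizer with
error $\eps<1/(2m)$ satisfies
\[
\nu\geqslant\nu_m=m\left(1-\frac1m\right)^{m-1}.
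\]
The dual type quantizer attains this bound in the limit $\eps\to0$.
\end{theorem}
\begin{proof}
The preimages under $\Phi$ of the Voronoi cells of $\Lambda$ are translates of one
affine Voronoi cell $C$. Let $C_0$ be a translate that contains the point of
$\Omega_m^k$ with all coordinates equal to $1/m$.

All inputs in the interior of $C_0$ receive the same index, and they are dense in
$C_0\cap\Omega_m^k$. So every coordinate has range at most $2\eps<1/m$ on
$C_0\cap\Omega_m^k$, and this set does not reach the boundary of $\Omega_m^k$.
Since $C_0$ is convex, it lies entirely in $\Omega_m^k$.

It follows that $\bar w\leqslant2\eps$. By Proposition~\ref{p:perm},
\[
M\geqslant\frac{|\Omega_m|^k}{|C|}\geqslant
\left(\frac{\nu_m}{(m-1)!\,(2\eps)^{m-1}}\right)^k .
\]
The last claim follows from Proposition~\ref{p:dual}.
\end{proof}

Special treatment of the boundary, such as the bias proposed in~\cite{Reznik},
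does not change the limit. Suppose that the encoder follows the lattice only on
inputs whose coordinates are all at least $\eta$. Applying the theorem to these
smaller simplices gives $\nu\geqslant(1-m\eta)^{m-1}\nu_m$, provided that
$\eps<(1-m\eta)/(2m)$.

The proof uses only that the cells are translates of one affine Voronoi cell. So it
also covers successive rounding in a lattice basis, whose cells are
parallelepipeds.

\subsection{Additional consequences}

\subsubsection{Voronoi cells in a simplex}
Let $k=1$ and $\Delta=\{x\in H:x_i\leqslant\frac12\text{ for all }i\}$. If
$z+C\subset\Delta$, then summing the $m$ constraints gives $\bar w\leqslant1$. By
(\ref{e:Pi}), $\frac m{m-1}\Pi\subset\Delta$. Proposition~\ref{p:perm} thus shows
that {\em in every dimension, the permutohedron is the largest affine Voronoi cell
that fits in a simplex}, and that no other shape has the same volume.

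\subsubsection{Distributions with given marginals}
Let $E\subset\R^L$ be a subspace of dimension $N$, and let $y_i$ be the projections
of the unit vectors onto $E$. Suppose that the $y_i$ have equal lengths, and that
all nonzero $|\det y_S|$ have the same value $\delta$.

By Cramer's rule, the $y_i$ generate a lattice whose Voronoi cell $D$ has volume
$\delta$. As in (\ref{e:Pi}), $w(y_i)\leqslant\|y_i\|_2^2=N/L$. The Cauchy--Binet
formula gives $\sum_S(\det y_S)^2=1$. So the left side of (\ref{e:cell}) equals
$1$, the right side is at most $1$, and equality holds. Hence $D$ has the largest
volume among linear images of lattice Voronoi cells in $E$ with the same
coordinate ranges.

The space of $a\times b$ tables with zero row and column sums satisfies both
assumptions when $a,b\geqslant2$. The first follows from symmetry and the second
from total unimodularity of the constraints. The optimal cell for joint
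distributions with given marginals is therefore that of
$A^*_{a-1}\otimes A^*_{b-1}$.

\section{BOX QUANTIZERS}

A single box can cut out a whole ball $K$, so no bound on the volume of a cell can
improve Proposition~\ref{p:vol}. We replace volume by another additive functional,
which is small on every box. It is a combination of Hadwiger's invariants of
dissection by translations~\cite{Hadwiger}. We prove the additivity that we need.

\subsection{Additive functionals}

Fix $s\in\R$, and let $H_s=\{x\in\R^m:\sum_ix_i=s\}$. For $y\in\R^m$ put
\[
\Delta(y)=\{x\in H_s:x_i\geqslant y_i\text{ for all }i\},\qquad
h(y)=\max\Bigl\{0,\ s-\sum_iy_i\Bigr\}.
\]
The simplex $\Delta(y)$ has volume $h(y)^{m-1}/(m-1)!$.

\begin{proposition}\label{p:had}
If a finite sum $\sum_ac_a1_{\Delta(y_a)}$ vanishes almost everywhere on $H_s$,
then $\sum_ac_ah(y_a)^r=0$ for $r=1,\ldots,m-1$.
\end{proposition}
\begin{proof}
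We use induction on $m$, starting at $m=2$. For $r=m-1$, integrate the sum.

Now let $m\geqslant3$ and $r\leqslant m-2$. The sum is constant on each open region
cut out by the hyperplanes $x_i=y_{a,i}$, so it vanishes on all these regions. Its
jump across a hyperplane $x_m=t$ is therefore zero. At almost every point of this
hyperplane in $H_s$, the jump equals
\[
\sum_{a:\ y_{a,m}=t}c_a\,1\{x_i\geqslant y_{a,i}\text{ for all }i<m\}.
\]
This is a sum of the same kind on the plane $x_1+\cdots+x_{m-1}=s-t$, with the same
values $h(y_a)$. By induction, the terms with $y_{a,m}=t$ contribute zero to
$\sum_ac_ah(y_a)^r$. Summing over $t$ completes the proof.
\end{proof}

Let $V$ be the linear span of the functions $1_{\Delta(y)}$, identified when they
agree almost everywhere. Let $P(z)=\sum_{j\leqslant m-2}P_jz^j$ be a real
polynomial. By Proposition~\ref{p:had}, the rule
\begin{equation}\label{e:L}
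\cL\bigl(1_{\Delta(y)}\bigr)=\sum_jP_j\,\frac{h(y)^{m-1-j}}{(m-1-j)!}
\end{equation}
defines a linear functional on $V$.

Consider a box $B=\prod_i[a_i,a_i+\ell_i]$, and let $f_B(t)=|B\cap H_t|$. By
inclusion--exclusion, $1_{B\cap H_s}$ is almost everywhere the alternating sum of
$1_{\Delta(y)}$ over the corners $y$ of $B$. Likewise, $f_B(t)$ is the alternating
sum of $\max\{0,t-\sum_iy_i\}^{m-1}/(m-1)!$. Hence $1_{B\cap H_s}\in V$, and
\begin{equation}\label{e:Lbox}
\cL(1_{B\cap H_s})=\sum_jP_jf_B^{(j)}(s).
\end{equation}

We now choose $P$. Let $q$ be the largest odd integer with $q\leqslant m-1$, and let
$T_q$ be the Chebyshev polynomial of degree $q$. Its roots are $0$ and
$(q-1)/2$ real pairs $\pm u_l$. Put
\[
P(z)=\prod_l\left(1+\frac{z^2}{16u_l^2}\right),\qquad
\gamma_m=\frac{q}{2+2/\sqrt q}.
\]
Then $\deg P=q-1\leqslant m-2$, $P_0=1$, and all $P_j\geqslant0$. Also
$\gamma_m=m/2-O(\sqrt m)$.

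\begin{proposition}\label{p:box}
If all sides of $B$ are at most $1$, then
$|\cL(1_{B\cap H_s})|\leqslant1/\gamma_m$.
\end{proposition}
\begin{proof}
The function $f=f_B$ is the convolution of the indicators of the sides of $B$. Thus
$f\geqslant0$ and $\int f\leqslant1$. Its Fourier transform satisfies
\[
|\hat f(\omega)|=\prod_i\left|\frac{2\sin(\ell_i\omega/2)}{\omega}\right|
\leqslant\varphi(\omega)^m,
\]
where $\varphi(\omega)=2\sin(\omega/2)/\omega$ for $|\omega|\leqslant\pi$, and
$\varphi(\omega)=2/|\omega|$ otherwise.

We have $\varphi(\omega)\leqslant e^{-\omega^2/24}$ for $|\omega|\leqslant4$. Up to
$\pi$, this is the inequality $\sin z/z\leqslant e^{-z^2/6}$. On $[\pi,4]$, the
function $\ln(\omega/2)-\omega^2/24$ is concave and is positive at both ends.

Set $\omega=4u$, and define
\[
g(u)=P(4\mathrm{i}u)=\frac{T_q(u)}{T_q'(0)\,u},\qquad
g_0(u)=\frac{\sin qu}{qu}.
\]
Here $|T_q'(0)|=q$, and $g(u)=\sin(q\arcsin u)/(qu)$ for $|u|\leqslant1$. Since
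$\deg P\leqslant m-2$, Fourier inversion applies to (\ref{e:Lbox}) and gives
\[
\cL(1_{B\cap H_s})=\frac2\pi\int_{\R}g(u)\,\hat f(4u)\,e^{4\mathrm{i}us}\,du .
\]
With $g_0$ in place of $g$, the right side is the average of $f$ over
$[s-q/4,\,s+q/4]$. This average lies in $[0,2/q]$. It remains to prove that
\begin{equation}\label{e:err}
\frac2\pi\int_{\R}|g(u)-g_0(u)|\,\varphi(4u)^m\,du\leqslant2q^{-3/2}.
\end{equation}

For $|u|\leqslant1$ we have
$|g-g_0|\leqslant|\arcsin u-u|/|u|\leqslant(\frac\pi2-1)u^2$. This range contributes
at most
\[
\frac2\pi\left(\frac\pi2-1\right)\int_{\R}u^2e^{-2mu^2/3}\,du<0.6\,m^{-3/2}.
\]
For $u\geqslant1$ we have $\varphi(4u)=1/(2u)$ and
\[
T_q(u)\leqslant\bigl(u+\sqrt{u^2-1}\bigr)^q\leqslant(2u)^qe^{-q/(4u^2)} .
\]
Since $q\leqslant m-1$, the term $g$ contributes to the range $|u|\geqslant1$ at most
\[
\frac4\pi\int_0^\infty\frac{e^{-q/(4u^2)}}{2qu^2}\,du
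=\frac2{\sqrt\pi}\,q^{-3/2}<1.2\,q^{-3/2}.
\]
The term $g_0$ contributes to the same range at most
\[
\frac4\pi\int_1^\infty\frac{du}{qu\,(2u)^m}=\frac{4}{\pi\,2^mqm}<0.2\,q^{-3/2}.
\]
Adding the three estimates proves (\ref{e:err}). Finally,
$2/q+2q^{-3/2}=1/\gamma_m$.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{t:box}
Let $m\geqslant3$ and $k\geqslant1$. Every box quantizer, at any rate, satisfies
\[
\nu\geqslant\gamma_m=m/2-O(\sqrt m).
\]
\end{theorem}
\begin{proof}
Discard the boxes that meet $\Omega_m^k$ in volume zero. For each remaining box,
almost every point of its intersection with $\Omega_m^k$ receives its index. So every
coordinate has range at most $2\eps$ on this intersection.

Replace each box by the smallest box that contains the intersection. The intersection
does not change. The new box has sides at most $2\eps$ and lies in the nonnegative
orthant.

Scale by $s=1/(2\eps)$, so that $\Omega_m$ becomes $\Delta(0)\subset H_s$. Each scaled
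box is a product of $k$ boxes $B_{aj}\subset\R^m$ with sides at most $1$. Almost
everywhere on $H_s^k$,
\[
\prod_{j=1}^k1_{\Delta(0)}(x_j)=\sum_a\prod_{j=1}^k1_{B_{aj}\cap H_s}(x_j),
\]
and the sum has at most $M$ terms. This is an identity in the tensor power
$V^{\otimes k}$, because products of linearly independent functions of separate
variables are linearly independent. Applying $\cL^{\otimes k}$ and
Proposition~\ref{p:box}, we obtain
\[
\cL(1_{\Delta(0)})^k\leqslant M\gamma_m^{-k}.
\]
Since $P_0=1$ and $P_j\geqslant0$, formula (\ref{e:L}) gives
$\cL(1_{\Delta(0)})\geqslant s^{m-1}/(m-1)!$. The theorem follows.
\end{proof}

The order of growth is correct. The uniform grid of side $2\eps=1/n$ cuts $\Omega_m$
into $\sum_{j=1}^{m-1}\binom{n-j+m-1}{m-1}$ cells of positive volume. With
reconstruction at the centers of the cubes, its coefficient tends to $m-1$.

\section{COMPARISON WITH OTHER TECHNIQUES}

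Table~\ref{tab} lists the high-rate values of $\log_2\nu$, in bits per distribution.

\begin{table}[h]
\centering
\begin{tabular}{r|rrrr}
$m$ & type lattice & uniform grid & dual type lattice & volume bound\\
\hline
3   & 0.83  & 1.00 & 0.42 & 0.42\\
4   & 1.75  & 1.58 & 0.75 & 0.58\\
5   & 2.71  & 2.00 & 1.03 & 0.74\\
10  & 7.63  & 3.17 & 1.95 & 1.22\\
100 & 97.56 & 6.63 & 5.21 & 2.86
\end{tabular}
\caption{High-rate values of $\log_2\nu$. No nearest-point lattice quantizer improves
on the dual type lattice. Unrestricted encoders approach the volume bound as
$k\to\infty$.}\label{tab}
\end{table}

The coefficients of the type lattice and of its dual have ratio $2^{m-1}/m$. By
Theorem~\ref{t:lattice}, the largest high-rate saving available to a nearest-point
lattice quantizer is therefore exactly
\[
m-1-\log_2m\quad\text{bits per distribution.}
\]
Since $\nu_m\sim m/e$ and $\gamma_m\sim m/2$, the dual type quantizer also beats every
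box quantizer at high rate when $m$ is large. For example, $\log_2\gamma_{100}=5.49$.

In neither class does joint coding lower the bound. For unrestricted encoders,
Proposition~\ref{p:vol} shows that long blocks gain a further
\[
\log_2(\nu_m\sigma_m)=\tfrac12\log_2m-\log_2\bigl(e\sqrt{\pi/6}\bigr)+o(1)
\]
bits per distribution over the dual type lattice, where $o(1)$ refers to
$m\to\infty$. Lattice codebooks achieve this gain, so it is the Euclidean search that
prevents it. A similar gap between $m$ and $\sqrt m$ is known for balanced binary
codes, in Knuth's construction~\cite{Knuth} and in the lower bound of Alon, Bergmann,
Coppersmith and Odlyzko~\cite{ABCO}.

For $m=4$ we have $\nu_4\sigma_4=9/8$, the density found in~\cite{LianXue}. Neither
result contains the other. Lian and Xue allow any search of the lattice, for $m=4$ and
$k=1$. Theorem~\ref{t:lattice} restricts the search and holds for all $m$ and $k$. By
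Proposition~\ref{p:vol}, their unrestricted statement becomes false when $k$ is large.

\section{CONCLUSIONS}

We have found the exact high-rate limit of nearest-point lattice quantization of
distributions in the $L_\infty$ norm. For every alphabet size and block length it is
attained by the dual type lattice, and the optimal cell is unique up to scale. For box
quantizers we have found the best coefficient to within a factor of $2+o(1)$ as
$m\to\infty$. We have not determined the best coefficient for a single distribution
with an unrestricted encoder, or the corresponding limits in the $L_1$ norm.

\begin{thebibliography}{99}

\bibitem{Rissanen} J.~Rissanen, ``Fisher information and stochastic complexity,''
{\em IEEE Trans. Inform. Theory}, vol.~42, pp.~40--47, 1996.

\bibitem{CHoG} V.~Chandrasekhar, G.~Takacs, D.~Chen, S.~Tsai, R.~Grzeszczuk, and
B.~Girod, ``CHoG: Compressed histogram of gradients,'' in {\em Proc. CVPR}, 2009.

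\bibitem{Reznik} Y.~A.~Reznik, ``Quantization of discrete probability distributions,''
arXiv:1008.3597, 2010.

\bibitem{MCSQ} R.~G.~McKilliam, I.~V.~L.~Clarkson, W.~D.~Smith, and B.~G.~Quinn,
``A linear-time nearest point algorithm for the lattice $A_n^*$,'' in
{\em Proc. ISITA}, 2008.

\bibitem{Reznik26} Y.~A.~Reznik, ``A faster closest-point algorithm for the $A_n^*$
lattices,'' arXiv:2607.10479, 2026.

\bibitem{LianXue} Y.~Lian and F.~Xue, ``Lattice coverings and periodic simplicial
chains: the thinnest covering density of the regular octahedron,''
arXiv:2609.23210, 2026.

\bibitem{DF} R.~Dougherty and V.~Faber, ``The degree-diameter problem for several
varieties of Cayley graphs I: The abelian case,'' {\em SIAM J. Discrete Math.},
vol.~17, pp.~478--519, 2004.

\bibitem{SV} A.~Sch\"urmann and F.~Vallentin, ``Computational approaches to lattice
packing and covering problems,'' {\em Discrete Comput. Geom.}, vol.~35, pp.~73--116,
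2006.

\bibitem{ORW} O.~Ordentlich, O.~Regev, and B.~Weiss, ``New bounds on the density of
lattice coverings,'' {\em J. Amer. Math. Soc.}, vol.~35, pp.~295--308, 2022.

\bibitem{OpenAI} OpenAI, ``A single-lattice covering bound of order $n\log n$,''
preprint, github.com/openai/math, 2026.

\bibitem{SPLAG} J.~H.~Conway and N.~J.~A.~Sloane, {\em Sphere Packings, Lattices and
Groups}, 3rd ed., Springer, 1999.

\bibitem{NS} M.~Novaga and L.~Song, ``The isoperimetric problem for four-dimensional
parallelohedra,'' arXiv:2610.01653, 2026.

\bibitem{Hadwiger} H.~Hadwiger, {\em Vorlesungen \"uber Inhalt, Oberfl\"ache und
Isoperimetrie}, Springer, 1957.

\bibitem{Knuth} D.~E.~Knuth, ``Efficient balanced codes,'' {\em IEEE Trans. Inform.
Theory}, vol.~32, pp.~51--53, 1986.

\bibitem{ABCO} N.~Alon, E.~E.~Bergmann, D.~Coppersmith, and A.~M.~Odlyzko, ``Balancing
sets of vectors,'' {\em IEEE Trans. Inform. Theory}, vol.~34, pp.~128--130, 1988.

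\end{thebibliography}
\end{document}
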